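\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,bm,url,cite}
\usepackage{algorithmic,algorithm}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bR}{\bm{R}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bD}{\bm{\Delta}}

\begin{document}

\title{A Short Approximation Analysis of Semidefinite Relaxation for Beamformed Alamouti Relaying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the two-variable fractional quadratic program that describes max-min-fair relay beamforming with the Alamouti code, for $M$ users and $J$ power constraints. A theorem of Wu, So, Pan and Ma states that its semidefinite relaxation (SDR) is tight when $M+J\le5$ and an optimal solution has two nonzero blocks, and bounds the loss of Gaussian randomization for larger systems. We give a short, self-contained proof of the whole theorem. Tightness comes from a rank reduction step with a suitable choice of direction. The approximation bound comes from one exponential moment, which treats signal, interference and power together and is estimated by an elementary determinant inequality. The proof also improves the bound. If each block of the SDR solution supplies at least a fraction $\omega\in[0,1/2]$ of every user's signal power, then $N$ randomizations achieve the ratio $\max\{\sqrt{\omega(1-\omega)/(16M)},\,1/(8M)\}/(2\log(8J))$ with probability at least $1-(3/4)^N$.
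\end{abstract}

\section{Introduction}

In an amplify-and-forward (AF) network, relays apply linear weights to the signals they hear and pass the result on to distant users. A standard design goal is to maximize the smallest signal-to-interference-plus-noise ratio (SINR) among $M$ users while respecting $J$ power budgets. The problem is NP-hard in general. It is commonly handled by solving a semidefinite relaxation (SDR) and sampling weights from a Gaussian distribution whose covariance is the SDR solution. One then wants to know how much SINR the sampling loses.

Wu, So, Pan and Ma \cite{WSPM} studied this question for the \emph{beamformed Alamouti} (BFA) AF scheme, which uses two weight vectors and thus leads to an SDR with two matrix blocks. Their main theorem\footnote{All numbering and comparisons refer to the March 2016 arXiv version of \cite{WSPM} and to its companion report \cite{report}.} has two parts. The SDR is tight if $M+J\le5$ and both blocks of an optimal solution are nonzero. For larger systems, randomization retains a fraction of order $\max\{\omega/\sqrt M,1/M\}/\log(2J)$ of the optimum, where $\omega$ measures how evenly the blocks share the signal power.

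Most of the work in their proof is caused by the dependence between the numerator and the denominator of a randomized SINR. The companion report \cite{report} diagonalizes the signal and interference matrices of each block, splits the signal coordinates off from the interference, applies a conditional small-ball estimate, and computes fourth moments of the remaining coordinates. This gives the $\omega/\sqrt M$ term. A second estimate gives the $1/M$ term, and the power constraints need a further lemma, which rests on the tail analysis of \cite{SYZ}. For tightness, \cite{WSPM} refers the reader to the arguments of \cite{WLSM,HZ}.

In the present proof, signal and interference are never separated. A low SINR means that an indefinite quadratic form crosses a threshold, and the exponential moment of that form is the reciprocal of a determinant. A two-line estimate of this determinant (Lemma~\ref{lem:moment}) replaces all three tail bounds. The two approximation regimes are the linear and the quadratic term of a single product, and the power bound is the case with no signal. We also prove tightness directly, in two paragraphs. Nothing is used beyond linear algebra, the Gaussian integral, Markov's inequality and the union bound. As a by-product, the factor $\omega$ improves to $\sqrt{\omega(1-\omega)}$.

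The ingredients have precedents. The scheme of sampling, taking a union bound and rescaling is that of \cite{WSPM}, and before it of \cite{NRT,LSTZ,CLC,JWSM}. Exponential moments of semidefinite forms are used for SDR rounding by So, Ye and Zhang \cite{SYZ}. The closest antecedent of Lemma~\ref{lem:moment} is in the work of Liu and Qu \cite[Sec.~3.2 and Lemma~A.1]{LQ} on certifying low-rank approximations. They prove the real version of the same determinant inequality, by grouping positive and negative eigenvalues, and use it to control a ratio of dependent Gaussian quadratic forms. We derive it by a factorization and apply it \emph{to each block separately}, which is what produces the $\sqrt M$ scaling. Our rank reduction is the classical perturbation argument of Barvinok \cite{Bar} and Pataki \cite{Pat}, developed for several complex blocks by Huang and Palomar \cite{HP}. We add a choice of direction that stops a block from vanishing too early.

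Section~II sets up the problem and recalls the theorem of \cite{WSPM}. Section~III states and discusses our version of it, and Section~IV concludes. The complete proof is in the Appendix.

As for notation, $A\bullet W=\Tr(AW)$ for Hermitian matrices $A$ and $W$. A bold letter denotes a \emph{pair} of $n\times n$ Hermitian matrices, such as $\bW=(W_1,W_2)$, whose members are called blocks. We put $\bA\bullet\bW=A_1\bullet W_1+A_2\bullet W_2$, and write $\bW\succeq0$ if both blocks are positive semidefinite (PSD). The law of $W^{1/2}g$, where $g$ has density $\pi^{-n}e^{-\|g\|^2}$ on $\mathbb{C}^n$, is denoted by $\mathcal{CN}(0,W)$. Logarithms are natural.

\section{The Design Problem and Its Semidefinite Relaxation}

\subsection{Problem Formulation}

User $m\in\{1,\ldots,M\}$ is described by a signal pair $\bA_m=(A_{m,1},A_{m,2})\succeq0$ and an interference pair $\bC_m\succeq0$. Constraint $j\in\{1,\ldots,J\}$ is described by a pair $\bR_j\succeq0$ and a budget $b_j>0$. Define
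\[
\theta_m(\bW)=\frac{\bA_m\bullet\bW}{\bC_m\bullet\bW+1},
\qquad
\theta(\bW)=\min_{m}\theta_m(\bW).
\]
The relaxation is
\[
({\rm R2SDR})\qquad
\theta^\star=\max\big\{\theta(\bW):\ \bW\succeq0,\ \ \bR_j\bullet\bW\le b_j\ \ (j=1,\ldots,J)\big\}.
\]
The design problem, called (R2BF), has the additional requirement that $\bW=(w_1w_1^H,w_2w_2^H)$ for some weights $w_1,w_2\in\mathbb{C}^n$. Equivalently, both blocks must have rank at most one. Its optimal value is therefore at most $\theta^\star$.

Throughout, the feasible set of (R2SDR) is assumed to be bounded. We also assume $\theta^\star>0$, since otherwise every feasible point is optimal and there is nothing to prove.

Both the MIMO and the distributed relay networks of \cite[Table~II]{WSPM} have this form. In the notation used there, $m$ runs over the users $(k,i)$, with $\bA_m=(A_{k,i},\bar A_{k,i})$ and $\bC_m=(C_{k,i},\bar C_{k,i})$. The pairs $\bR_j$ are the $J=L+U+1$ pairs $(D_\ell,\bar D_\ell)$ and $(G_u,\bar G_u)$. The feasible set is bounded because the relay noise makes the total power matrices positive definite.

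\subsection{Gaussian Randomization and the Known Bounds}

Algorithm~\ref{alg:rand} is the rounding procedure of \cite{WSPM}. The listing in \cite{WSPM} factors a block of rank at most one, whereas the proof there samples both blocks. We allow either choice. As in that proof, the scale factor $\tau$ multiplies both blocks, so that every candidate is feasible for (R2BF). Almost surely $\bX\ne0$, and then $\tau$ is finite because the feasible set is bounded.

\begin{algorithm}[ht]
\caption{Gaussian randomization}\label{alg:rand}
\begin{algorithmic}[1]
\STATE Take an optimal solution $\bW^\star$ of (R2SDR) and an integer $N\ge1$.
\FOR{each of $N$ independent trials}
\STATE Draw $\xi_p\sim\mathcal{CN}(0,W_p^\star)$ independently for $p=1,2$. If $\rank W_p^\star\le1$, a fixed vector with $\xi_p\xi_p^H=W_p^\star$ may be used instead.
\STATE Set $\bX=(\xi_1\xi_1^H,\xi_2\xi_2^H)$ and $\tau=\min_j b_j/(\bR_j\bullet\bX)$, where $b_j/0=\infty$.
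\STATE Record the candidate $\tau\bX$, whose weights are $\sqrt\tau\,\xi_1$ and $\sqrt\tau\,\xi_2$.
\ENDFOR
\STATE Return a candidate $\widehat\bW$ with the largest value of $\theta$.
\end{algorithmic}
\end{algorithm}

The balance between the blocks of $\bW^\star$ is measured by
\begin{equation}\label{eq:omega}
\omega=\min_m\min\{\alpha_m,1-\alpha_m\}\in[0,\tfrac12],
\qquad\text{where}\quad
\alpha_m=\frac{A_{m,1}\bullet W_1^\star}{\bA_m\bullet\bW^\star}.
\end{equation}
The denominators are positive because $\theta^\star>0$.

Theorem~1 of \cite{WSPM} assumes $W_1^\star\ne0$ and $W_2^\star\ne0$. Its first part says that the SDR yields an optimal solution of (R2BF) if $M+J\le5$. Its second part says that if $M+J>5$ and some block has rank above one, then with probability at least $1-(7/8)^N$ the value $\theta(\widehat\bW)$ is at least
\begin{equation}\label{eq:old}
c=\frac{\max\big\{\frac{\omega}{7\sqrt M},\ \frac1{8M}\big\}}{2\log(16J)+1}
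\end{equation}
times the optimal value of (R2BF).

\section{SDR Tightness and Approximation Bounds}

We prove the theorem in the following stronger form.

\begin{Theorem}\label{thm:main}
Under the assumptions of Section~II-A, let $\bW^\star$ be an optimal solution of (R2SDR).
\begin{itemize}
\item[a)] If $M+J\le5$ and both blocks of $\bW^\star$ are nonzero, then $\bW^\star$ can be transformed into an optimal solution of (R2SDR) whose blocks have rank at most one. This solution is optimal for (R2BF).
\item[b)] For any $M,J\ge1$, let $\omega$ be given by \eqref{eq:omega} and set
\begin{equation}\label{eq:rho}
\rho=\max\left\{\frac{\sqrt{\omega(1-\omega)}}{4\sqrt M},\ \frac1{8M}\right\},
\qquad v=2\log(8J).
\end{equation}
Then the output of Algorithm~\ref{alg:rand} satisfies $\theta(\widehat\bW)\ge(\rho/v)\,\theta^\star$ with probability at least $1-(3/4)^N$.
\end{itemize}
\end{Theorem}

The two parts are proved in Appendices A and B. Together they contain \cite[Theorem~1]{WSPM}. Indeed, $\omega\le1/2$ gives $\sqrt{\omega(1-\omega)}\ge\omega$, so $\rho/v$ exceeds the constant $c$ in \eqref{eq:old}. Moreover, $(3/4)^N<(7/8)^N$, and $\theta^\star$ is at least the optimal value of (R2BF).

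\smallskip\noindent
{\it Remark 1:} For $M+J\le5$, the usual dimension count gives an optimal solution whose block ranks satisfy $r_1^2+r_2^2\le4$. This alone does not prove part a), because the reduction might start from two nonzero blocks and stop at ranks $(2,0)$. The trace conditions in Appendix A exclude that outcome. Hence it is enough that \emph{one} optimal solution has two nonzero blocks.

\smallskip\noindent
{\it Remark 2:} The signal matrices of the relay model have rank one, and \cite[Lemma~1]{WSPM} assumes this. Theorem~\ref{thm:main} allows any rank. Part b) also allows a zero block, in which case $\omega=0$ and the ratio is $1/(16M\log(8J))$. This is the order known for a single beamformer \cite{WLSM}.

\smallskip\noindent
{\it Remark 3:} Suppose that each data pair has two equal blocks. Replacing both $W_1^\star$ and $W_2^\star$ by their average then preserves optimality and makes $\omega=1/2$. Started from this solution, Algorithm~\ref{alg:rand} has the ratio $1/(16\sqrt M\log(8J))$, which is the order obtained for single-group multicasting in \cite[Sec.~IV]{WSPM}.

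\section{Conclusions}

We have reproved the tightness and approximation theorem for BFA relaying from a dimension count and one exponential moment. Since this moment takes in the signal and the interference at once, their dependence needs no separate treatment. The resulting guarantee has better constants and a square-root dependence on the balance parameter $\omega$. We have not tried to optimize the constants.

\appendices

\section{Proof of Theorem \ref{thm:main}a)}

Let $\bW$ be an optimal solution with nonzero blocks, labeled so that their ranks satisfy $r_1\ge r_2\ge1$. If $r_1=1$ we are done, so suppose $r_1\ge2$.

\emph{Step 1: Directions that preserve optimality.}
Let $\mathcal V$ be the real vector space of Hermitian pairs $\bD$ with ${\rm range}(\Delta_p)\subseteq{\rm range}(W_p)$ for $p=1,2$. Its dimension is $r_1^2+r_2^2$, and for each $\bD\in\mathcal V$ we have $\bW+t\bD\succeq0$ when $|t|$ is small. Let $F:\mathcal V\to\mathbb{R}^{M+J}$ be the linear map with coordinates
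\[
(\theta^\star\bC_m-\bA_m)\bullet\bD\quad(m=1,\ldots,M),
\qquad
\bR_j\bullet\bD\quad(j=1,\ldots,J).
\]
If all coordinates of some $F(\bD)$ were negative, then for small $t>0$ the pair $\bW+t\bD$ would be feasible with every SINR above $\theta^\star$. So $F$ is not onto, its rank is at most $M+J-1\le4$, and
\[
\dim\ker F\ \ge\ r_1^2+r_2^2-4\ \ge\ r_2^2 .
\]

\emph{Step 2: Reducing the rank.}
Choose a nonzero $\bD\in\ker F$. If $r_2\ge2$, the kernel has dimension at least four, and we choose $\bD$ so that also $\Tr\Delta_1=0$. In either case, change the sign of $\bD$ if necessary so that $\Tr\Delta_2\ge0$. Since $F(\bD)=0$, every PSD pair on the ray $\{\bW+t\bD:t\ge0\}$ is feasible and optimal. The feasible set is closed and bounded, so there is a last such pair $\bW'$. Its total rank is below $r_1+r_2$, for otherwise each $W_p'$ would be positive definite on ${\rm range}(W_p)$ and $t$ could be increased. Also $W_2'\ne0$, because $\Tr W_2'\ge\Tr W_2$. There are two possibilities.
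\begin{itemize}
\item If $W_1'=0$, then $\Tr\Delta_1\ne0$, so $r_2=1$. Thus $\bW'$ has ranks $(0,1)$ and we are done.
\item If $W_1'\ne0$, we repeat the argument with $\bW'$ in place of $\bW$.
\end{itemize}
The total rank falls each time, so the process started at $\bW^\star$ ends with both ranks at most one. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:main}b)}

We analyze one trial of Algorithm~\ref{alg:rand}. Step 1 establishes the moment bound, Steps 2 and 3 substitute the problem data into it, and Step 4 collects the results.

\emph{Step 1: The exponential moment.} We begin with a single block.

\begin{Lemma}[cf.\ {\cite[Lemma~A.1]{LQ}}]\label{lem:moment}
Let $W,P,Q$ be PSD matrices, put $a=P\bullet W$ and $q=Q\bullet W$, and suppose $q<1$. If $\xi\sim\mathcal{CN}(0,W)$, or if $\xi$ is a fixed vector with $\xi\xi^H=W$, then
\[
\E\exp\big(\xi^H(Q-P)\xi\big)\le\frac1{(1-q)(1+a)}.
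\]
\end{Lemma}

\noindent\emph{Proof:}
For fixed $\xi$ the left side is $1/(e^{-q}e^{a})$, and the claim follows from $e^x\ge1+x$. For Gaussian $\xi$, we may assume $W=I$ after replacing $P,Q$ by $W^{1/2}PW^{1/2}$, $W^{1/2}QW^{1/2}$. Then $\Tr P=a$ and $\Tr Q=q<1$, so $K=I-Q$ satisfies $0\prec K\preceq I$. The expectation is the Gaussian integral $\pi^{-n}\int e^{-g^H(K+P)g}\,dg=1/\det(K+P)$, and
\begin{align*}
\det(K+P)&=\det(I-Q)\,\det\big(I+K^{-1/2}PK^{-1/2}\big)\\
&\ge(1-q)\big(1+\Tr(K^{-1}P)\big)\ \ge\ (1-q)(1+a).
\end{align*}
The first inequality applies $\prod_i(1-x_i)\ge1-\sum_ix_i$ (for $x_i\in[0,1]$) and $\prod_i(1+y_i)\ge1+\sum_iy_i$ (for $y_i\ge0$) to the eigenvalues. The second uses $K^{-1}\succeq I$. \hfill$\square$

\smallskip
Now take pairs $\bP,\bQ\succeq0$ and a number $q_0\ge0$ with $q_0+\bQ\bullet\bW^\star\le1/2$, and write $q_p=Q_p\bullet W_p^\star$. We have $e^{q_0}\le1/(1-q_0)$ and $(1-q_0)(1-q_1)(1-q_2)\ge1/2$. Multiplying the bounds of Lemma~\ref{lem:moment} for the two independent blocks therefore gives
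\begin{equation}\label{eq:master}
\E\exp\big(q_0+(\bQ-\bP)\bullet\bX\big)\le\frac{2}{(1+P_1\bullet W_1^\star)(1+P_2\bullet W_2^\star)}.
\end{equation}

\emph{Step 2: The users.}
Fix $m$, let $s=\bA_m\bullet\bW^\star$ and $d=\bC_m\bullet\bW^\star+1$, and take
\[
\bP=\frac{\bA_m}{2\rho s},\qquad \bQ=\frac{\bC_m}{2d},\qquad q_0=\frac1{2d}.
\]
Then $q_0+\bQ\bullet\bW^\star=1/2$, and the exponent in \eqref{eq:master} is nonnegative exactly when $\theta_m(\bX)\le\rho s/d$. Since $s/d\ge\theta^\star$, Markov's inequality gives
\begin{equation}\label{eq:user}
\Pr\big(\theta_m(\bX)\le\rho\theta^\star\big)
\le\frac{2}{\big(1+\frac{\alpha_m}{2\rho}\big)\big(1+\frac{1-\alpha_m}{2\rho}\big)}
\le\frac{2}{\frac1{2\rho}+\frac{\omega(1-\omega)}{4\rho^2}}
\le\frac1{2M}.
\end{equation}
The middle inequality uses $\alpha_m\in[\omega,1-\omega]$. The last holds because, by \eqref{eq:rho}, one of the two terms in the denominator equals $4M$.

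\emph{Step 3: The power constraints.}
Fix $j$ and take $\bP=0$, $\bQ=\bR_j/(2b_j)$ and $q_0=0$. This is allowed because $\bW^\star$ is feasible. Markov's inequality and \eqref{eq:master} give
\begin{equation}\label{eq:power}
\Pr\big(\bR_j\bullet\bX\ge vb_j\big)\le2e^{-v/2}=\frac1{4J}.
\end{equation}

\emph{Step 4: Rescaling.}
With probability at least $1-\frac12-\frac14=\frac14$, none of the $M+J$ events in \eqref{eq:user} and \eqref{eq:power} occurs. In that case $1/\tau\le v$. Since $v\ge1$, every user then has
\[
\theta_m(\tau\bX)=\frac{\bA_m\bullet\bX}{\bC_m\bullet\bX+1/\tau}\ \ge\ \frac{\theta_m(\bX)}{v}\ \ge\ \frac\rho v\,\theta^\star .
\]
The trials are independent, so the probability that all $N$ of them miss this bound is at most $(3/4)^N$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{WSPM}
S.~X. Wu, A.~M.-C. So, J.~Pan, and W.-K. Ma, ``Semidefinite relaxation and approximation analysis of a beamformed Alamouti scheme for relay beamforming networks,'' arXiv:1603.05680, Mar. 2016.

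\bibitem{report}
S.~X. Wu, A.~M.-C. So, J.~Pan, and W.-K. Ma, ``Some proof derivations and further simulation results for `Semidefinite relaxation and approximation analysis of a beamformed Alamouti scheme for relay beamforming networks','' technical report, arXiv:1602.06500, 2016.

\bibitem{SYZ}
A.~M.-C. So, Y.~Ye, and J.~Zhang, ``A unified theorem on SDP rank reduction,'' \emph{Math. Oper. Res.}, vol.~33, no.~4, pp. 910--920, 2008.

\bibitem{WLSM}
S.~X. Wu, Q.~Li, A.~M.-C. So, and W.-K. Ma, ``A stochastic beamformed amplify-and-forward scheme in a multigroup multicast MIMO relay network with per-antenna power constraints,'' arXiv:1510.02448, 2015.

\bibitem{HZ}
Y.~Huang and S.~Zhang, ``Complex matrix decomposition and quadratic programming,'' \emph{Math. Oper. Res.}, vol.~32, no.~3, pp. 758--768, 2007.

\bibitem{NRT}
A.~Nemirovski, C.~Roos, and T.~Terlaky, ``On maximization of quadratic form over intersection of ellipsoids with common center,'' \emph{Math. Program.}, vol.~86, pp. 463--473, 1999.

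\bibitem{LSTZ}
Z.-Q. Luo, N.~D. Sidiropoulos, P.~Tseng, and S.~Zhang, ``Approximation bounds for quadratic optimization with homogeneous quadratic constraints,'' \emph{SIAM J. Optim.}, vol.~18, no.~1, pp. 1--28, 2007.

\bibitem{CLC}
T.-H. Chang, Z.-Q. Luo, and C.-Y. Chi, ``Approximation bounds for semidefinite relaxation of max-min-fair multicast transmit beamforming problem,'' \emph{IEEE Trans. Signal Process.}, vol.~56, no.~8, pp. 3932--3943, 2008.

\bibitem{JWSM}
S.~Ji, S.~X. Wu, A.~M.-C. So, and W.-K. Ma, ``Multi-group multicast beamforming in cognitive radio networks via rank-two transmit beamformed Alamouti space-time coding,'' in \emph{Proc. IEEE ICASSP}, 2013, pp. 4409--4413.

\bibitem{LQ}
K.~Liu and B.~Qu, ``Information limits of low-rank approximation certification,'' arXiv:2610.03321, Oct. 2026.

\bibitem{Bar}
A.~I. Barvinok, ``Problems of distance geometry and convex properties of quadratic maps,'' \emph{Discrete Comput. Geom.}, vol.~13, pp. 189--202, 1995.

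\bibitem{Pat}
G.~Pataki, ``On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues,'' \emph{Math. Oper. Res.}, vol.~23, no.~2, pp. 339--358, 1998.

\bibitem{HP}
Y.~Huang and D.~P. Palomar, ``Rank-constrained separable semidefinite programming with applications to optimal beamforming,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~2, pp. 664--678, 2010.

\end{thebibliography}
\end{document}
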